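# Moats and false ridges in density estimation with differential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Laplacian-penalized likelihood density estimator of Ferraccioli et al. (2021) beside a ridge, modelled as a smooth positive mass on a smooth interior curve, over a positive Lipschitz background. Let the smoothing parameter satisfy $\lambda\to0$ and $n\lambda\ge1$. We prove that the estimate erases the background in a moat whose width, of order $\lambda^{2/9}$, exceeds the bandwidth $\lambda^{1/4}$. A quarter of the missing mass reappears as a false ridge, whose height diverges like $\lambda^{-1/27}$. The false ridge repeats the process, and for each fixed $k$ the $k$-th one has height of order $\lambda^{-1/(3\cdot9^k)}$. We also show that an arbitrary mass added to such a background disturbs the estimate, in the interior, only within distance $\lambda^{1/5-\varepsilon}$ of its support, and that the exponent $1/5$ is sharp. The results concern the exact minimizer on a $C^2$ or polygonal domain. They assume nothing about the distribution outside the region examined.

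**Keywords:** differential regularization; ridge estimation; Gibbs phenomenon; penalized likelihood; fourth order equations.

## 1 Introduction

In ridge estimation and density-based clustering, the peaks of an estimate are read as features of the population. Ferraccioli et al. (2021) recommend for these tasks an estimator, DE-PDE, that penalizes the Laplacian of the log-density. One of their examples concerns crime reports in Portland that concentrate along a single avenue, which DE-PDE renders as a sharp ridge. We ask what such a ridge does to the estimate *beside* it, where the true density is smooth and positive.

Existing theory does not cover this situation. The convergence results of Silverman (1982), Gu and Qiu (1993) and Ferraccioli et al. (2021) require a bounded, regular log-density. Silverman (1984) relates penalized likelihood to kernel smoothing with a variable bandwidth, which here would be of order $\lambda^{1/4}$ in the background. Rinaldo and Wasserman (2010) allow lower-dimensional components, but for kernel estimators. Recent pointwise results on complicated domains concern diffusion estimators (Nakagawa et al., 2026) and local polynomials (Bertin and Klutchnikoff, 2026). Linear spline approximations are known to overshoot near a singularity, in proportion to its size (Richards, 1991).

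We find a nonlinear phenomenon. Each side of the ridge is flanked by an almost empty moat, many bandwidths wide, and then by a sequence of false ridges. The height of each, relative to the background, is asymptotically a constant times the ninth root of the previous height. We obtain this from an approximation of the log-estimate that is uniform even inside the moat, and that allows for curvature, variable intensities and sampling noise. We then determine the worst-case range of influence of an arbitrary cluster.

The cross-section of the estimate solves the zero-speed case of the suspension bridge equation of Chen and McKenna (1997). Oscillations of equations of this type are studied by Berchio et al. (2011) and Gazzola and Pavani (2013), and related sequences of dimples occur in the formal asymptotics of thin films (Wilson and Jones, 1983). We have not found the ninth-root law in this literature. Our proofs borrow a convex auxiliary function (Dunninger, 1972), the use of the solution as independent variable (Peletier and Troy, 2001), the thin-film entropy identity (Dal Passo et al., 1998), and exponential weights (Agmon, 1982).

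Section 2 introduces the estimator and the cross-section equation. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–D.

## 2 The estimator near a concentration of mass

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain that has a $C^2$ boundary or is a Lipschitz polygon. Holes are allowed. Let $V$ consist of the functions in $H^2(\Omega)$ with zero normal derivative. Writing $\bar g$ for the mean of $g$, we have (Grisvard, 1985, Chapters 2–4)

$$\|g-\bar g\|_{H^2}\le C\|\Delta g\|_2,\qquad g\in V.\tag{1}$$

Let $P_n$ be the empirical measure of $n$ independent observations from $P$. The estimator is $\hat f=e^{\hat g}$, where $\hat g$ is the unique minimizer in $V$ of

$$L(g)=-P_ng+\int_\Omega e^g+\lambda\int_\Omega(\Delta g)^2$$

(Ferraccioli et al., 2021, Theorem 3.1). It satisfies

$$2\lambda\int\Delta\hat g\,\Delta\phi+\int\hat f\phi=P_n\phi,\qquad\phi\in V.\tag{2}$$

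Fix an open disc $U$ with closure in $\Omega$, and a compact set $K\subset U$.

**Assumption 1.** The deterministic sequence $\lambda=\lambda_n$ satisfies $\lambda\to0$ and $n\lambda\ge1$.

**Assumption 2.** On $U$ we have $P=q\,dx+\mu$, where $q$ is a fixed Lipschitz function with $\inf q>0$ and $\mu$ is a nonnegative measure. Both $\mu$ and the part of $P$ outside $U$ may depend on $n$.

**Assumption 3.** The measure $\mu$ is $\rho\,ds$ on a fixed smooth embedded curve $\Gamma$, relatively closed and without end points in $U$. The function $\rho$ is fixed, smooth and positive.

Assumption 1 includes $\lambda=n^{-2/3}$, which optimizes the rate in Theorem 3.2 of Ferraccioli et al. (2021).

### 2.1 The cross-section equation

For $x\in\Gamma$, define the background bandwidth and the contrast by

$$h=\left(\frac{2\lambda}{q(x)}\right)^{1/4},\qquad M=\frac{\rho(x)}{q(x)h}.\tag{3}$$

For a straight ridge with constant intensities, measuring the distance $y$ from the ridge in units of $h$ turns the population version of (2) into

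$$G''''+e^G-1=M\delta_0\quad\text{on }\mathbb R.\tag{4}$$

This equation has a unique solution $G_M\in H^2(\mathbb R)$, which is even.

High peaks of $G_M$ are described by the unique function $W$ with $W(0)=W'(0)=0$ that satisfies, for some $a>0$ and $\gamma\in\mathbb R$,

$$W(t)=\gamma-at-\int_t^\infty\frac{(s-t)^3}{6}e^{W(s)}\,ds.\tag{5}$$

Both uniqueness statements are proved in Appendix A. Three absolute constants appear below:

$$a=\int_0^\infty\frac{t^2}{2}e^{W},\qquad b=\int_0^\infty e^W,\qquad m=\int_{-\infty}^\infty e^W.$$

## 3 Theoretical properties

### 3.1 Shape of the cross-section

**Theorem 3.1.** *For $M>0$, the critical points of $G_M$ on $[0,\infty)$ form an infinite sequence $0=y_0<y_0^*<y_1<y_1^*<\cdots$ of positive maxima $y_k$ and negative minima $y_k^*$. Put $p_k=e^{G_M(y_k)}$ and $\ell_k=y_{k+1}-y_k$. As $M\to\infty$, we have $p_0\sim(M/2b)^{4/3}$ and, for every fixed $k\ge0$,*

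$$\ell_k\sim(24a)^{1/3}p_k^{1/12},\qquad p_{k+1}\sim\left(\frac{\ell_k}{4m}\right)^{4/3},\qquad\int_{y_k^*}^{y_{k+1}^*}e^{G_M}\sim\frac{\ell_k}4,\tag{6}$$

$$\ell_k^{-4}G_M(y_k+\ell_kt)\to-\frac{t(1-t)^3}{24}\quad\text{uniformly on }[0,1].\tag{7}$$

*There is an absolute constant $T_0$ such that, for fixed $T\ge T_0$, the number of $k$ with $p_k>T$ is $\log_9\log M+O(1)$.*

*Proof.* See Appendix A. □

The mechanism is as follows. Where $e^G$ is negligible, $G$ is a quartic. It leaves a peak of height $p$ with slope of order $p^{1/4}$, and it must return to zero with a triple root. The third derivative then has to drop by $\ell/4$, and only a new peak of that mass can make it do so.

### 3.2 Moats and false ridges

Let $\nu(x)$ be either unit normal to $\Gamma$ at $x$, and let $h$ and $M$ be given by (3).

**Theorem 3.2.** *Under Assumptions 1–3, with probability tending to one,*

$$\sup_{x\in\Gamma\cap K}\ \sup_{|y|\le\lambda^{-1/32}}\left|\log\frac{\hat f(x+hy\,\nu(x))}{q(x)}-G_M(y)\right|\le\lambda^{1/25}.$$

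The width of the moat turns out to be

$$d(x)=(24a)^{1/3}\left(\frac{\rho(x)}{2b}\right)^{1/9}\frac{(2\lambda)^{2/9}}{q(x)^{1/3}}.$$

**Corollary 3.3.** *Under Assumptions 1–3, the following hold in probability, uniformly in $x\in\Gamma\cap K$ and on both sides of $\Gamma$.*

*(i) Uniformly in $t\in[0,1]$,*

$$\log\hat f(x+td(x)\nu(x))=-\frac{q(x)d(x)^4}{48\lambda}\{t(1-t)^3+o(1)\}.$$

*The prefactor is of order $\lambda^{-1/9}$.*

*(ii) For every fixed $k\ge1$, the restriction of $\hat f$ to the normal has a local maximum at distance $(1+o(1))d(x)$ from $x$, with value*

$$(1+o(1))\,q(x)p_k\asymp\lambda^{-1/(3\cdot9^k)}.$$

*The first of these peaks, between distances $hy_0^*$ and $hy_1^*$, has mass $(1+o(1))q(x)d(x)/4$ per unit length.*

*(iii) Fix $T\ge2T_0$. On the normal segment $0\le y\le\lambda^{-1/32}$, consider sets of points at which $\hat f>Tq(x)$, any two being separated by a point at which $\hat f<q(x)$. The largest such set has $\log_9\log(1/\lambda)+O(1)$ elements.*

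*Proof.* The theorem and the corollary are proved in Appendix C. □

The true density at every false ridge is $q(x)+o(1)$, so the relative overshoot is unbounded. The true mass of the moat is asymptotic to $q(x)d(x)$ per unit length, and the first false ridge collects a quarter of it.

**Remark.** *The ridge need not be singular. Both results persist if each observation from $\Gamma$ is moved along the normal by an independent centred displacement of size at most $\lambda^{1/2}$.*

### 3.3 Range of influence of an arbitrary cluster

A fixed ridge disturbs the estimate at distance $\lambda^{2/9}$. A short, heavy one reaches further, and up to $\varepsilon$ in the exponent nothing does worse.

**Theorem 3.4.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, for every $\varepsilon>0$, with probability tending to one, $\sup_K|\hat g|\le\lambda^{-1/5-\varepsilon}$ and*

$$|\hat g(x)-\log q(x)|\le\lambda^{1/4-\varepsilon}\quad\text{for all }x\in K\text{ with }\operatorname{dist}(x,\operatorname{supp}\mu)\ge\lambda^{1/5-\varepsilon}.$$

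*(ii) Both exponents $1/5$ are sharp. Let $0<\varepsilon\le1/40$. Let $P$ be the equal mixture of the uniform distributions on $\Omega$ and on a segment of length $\lambda^{1/5-\varepsilon}$, centred at a fixed interior point. There are points $x_n$, at distance of order $\lambda^{1/5+\varepsilon/9}$ from the segment, such that with probability tending to one*

$$\hat g(x_n)\le-c\lambda^{-1/5+4\varepsilon/9}.$$

*Proof.* See Appendix D. □

Part (i) gives local uniform consistency with no condition on the rest of the distribution, which may contain atoms, curves or empty regions.

## 4 Discussion and future research directions

An empty band followed by a parallel ridge is a natural candidate for interpretation, for instance as crime displaced from an avenue to nearby streets. Corollary 3.3 shows that DE-PDE produces this pattern from a featureless background, and Theorem 3.4 locates the region that is free of it. The heat diffusion estimator has no such moat, because adding observations can only increase its intensity estimate.

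The exponents are small. For $\lambda=n^{-2/3}$, the first false ridge grows like $n^{2/81}$, and we make no claim about its size in the Portland data. We have also not treated the finite element discretization, a data-driven choice of $\lambda$, or the shape of the estimate near junctions and the boundary. These are natural next questions.

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Berchio, E., Ferrero, A., Gazzola, F. and Karageorgis, P. (2011). Qualitative behavior of global solutions to some nonlinear fourth order differential equations. *J. Differential Equations* 251, 2696–2727.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Chen, Y. and McKenna, P. J. (1997). Traveling waves in a nonlinearly suspended beam: theoretical results and numerical observations. *J. Differential Equations* 136, 325–355.

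Dal Passo, R., Garcke, H. and Grün, G. (1998). On a fourth-order degenerate parabolic equation: global entropy estimates, existence, and qualitative behavior of solutions. *SIAM J. Math. Anal.* 29, 321–342.

Dunninger, D. R. (1972). Maximum principles for solutions of some fourth-order elliptic equations. *J. Math. Anal. Appl.* 37, 655–658.

Ferraccioli, F., Arnone, E., Finos, L., Ramsay, J. O. and Sangalli, L. M. (2021). Nonparametric density estimation over complicated domains. *J. R. Stat. Soc. B* 83, 346–368.

Gazzola, F. and Pavani, R. (2013). Wide oscillation finite time blow up for solutions to nonlinear fourth order differential equations. *Arch. Ration. Mech. Anal.* 207, 717–752.

Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Ann. Statist.* 21, 217–234.

Nakagawa, T., Takanashi, K., McAlinn, K. and Kanamori, T. (2026). Fast boundary-aware spatial intensity estimation on complex domains. arXiv:2607.22366.

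Peletier, L. A. and Troy, W. C. (2001). *Spatial Patterns: Higher Order Models in Physics and Mechanics*. Birkhäuser.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 143–148.

Richards, F. B. (1991). A Gibbs phenomenon for spline functions. *J. Approx. Theory* 66, 334–351.

Rinaldo, A. and Wasserman, L. (2010). Generalized density clustering. *Ann. Statist.* 38, 2678–2722.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10, 795–810.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Wilson, S. D. R. and Jones, A. F. (1983). The entry of a falling film into a pool and the air-entrainment problem. *J. Fluid Mech.* 128, 219–230.

## A Proof of Theorem 3.1

Put $F(t)=e^t-1-t$ and $E(G)=\int\{G''^2/2+F(G)\}$. Since $F(t)\ge ct^2/(1+|t|)$, we have $\|G\|_2^2\le C(1+\|G\|_\infty)E$. Together with $\|G\|_\infty\le C\|G\|_2^{3/4}\|G''\|_2^{1/4}$, this gives $\|G\|_\infty\le C(1+E^{4/5})$.

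Hence the strictly convex functional $E(G)-MG(0)$ is coercive on $H^2(\mathbb R)$. Its minimizer $G=G_M$ is the unique solution of (4), and is therefore even. On $(0,\infty)$ it lies in $H^4$, so $G,\dots,G'''$ tend to zero at infinity. Also $G'(0)=0$ and $G'''(0+)=M/2$. Testing (4) with $G$ gives

$$\int G''^2+\int G(e^G-1)=MG(0).\tag{8}$$

On $(0,\infty)$, differentiation shows that

$$G'G'''-\tfrac12G''^2+F(G)=0,\tag{9}$$

and that $\Pi=F(G)+G''^2/2$ satisfies $\Pi''=e^GG'^2+G'''^2$. Thus $\Pi$ is convex and tends to zero. It is positive by uniqueness for the initial value problem, so it is strictly decreasing.

At a critical point, (9) gives $\Pi=G''^2=2F(G)$. Critical points are therefore nondegenerate, and $F(G)$ decreases strictly along them.

**Lemma A.1.** *The critical points are arranged as in Theorem 3.1, and $p_k$ decreases. Consider the interval between a maximum and an adjacent minimum. Suppose that $|G'|=\sigma>0$ at the point where $G$ is $\xi_0$ below the maximum. Then the point where $G$ is $\xi$ below the maximum lies within distance*

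$$3\sigma^{-1}\max(\xi,\ \xi_0^{2/3}\xi^{1/3})\tag{10}$$

*of the maximum.*

*Proof.* On an interval of monotonicity, regard $Z=|G'|^{3/2}$ as a function of $G$. Then (9) reads

$$Z_{GG}=-\tfrac32F(G)Z^{-5/3}.$$

So $Z$ is positive and concave, and the length $\int Z^{-2/3}dG$ of the interval is finite. There are thus infinitely many critical points.

As $F(G)$ decreases along them, the maxima are positive and decreasing, while the minima are negative and increasing. By (8), $G(0)>0$, so the origin is a maximum.

Now parametrize $Z$ by the drop $\zeta$ from the maximum. Concavity gives $Z\ge\sigma^{3/2}\zeta/\xi_0$ for $\zeta\le\xi_0$, and $Z\ge\sigma^{3/2}(\xi-\zeta)/(\xi-\xi_0)$ for $\xi_0<\zeta<\xi$. Integrating $Z^{-2/3}$ gives (10). □

On $(y_k,\infty)$ we have $G\le\log p_k$, $G''^2\le2\Pi(y_k)\le4p_k$ and $|G''''|\le p_k$. Interpolation gives

$$|G'''|\le Cp_k^{3/4}\quad\text{on }(y_k,\infty).\tag{11}$$

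In particular, $p_0\to\infty$ as $M\to\infty$.

**Lemma A.2.** *The function $W$ of Section 2.1 exists and is unique. Take any sequence of pairs $(M,k)$ with $p=p_k\to\infty$, and set*

$$W_p(t)=G(y_k+p^{-1/4}t)-\log p.$$

*Then $W_p\to W$ in $C^3$ on compact subsets of $[0,\infty)$, and of $\mathbb R$ if $k\ge1$. Moreover, $W_p(t)\le-c|t|$ for $|t|\ge1$, up to the adjacent minima.*

*Proof.* For given $(a,\gamma)$, equation (5) has a unique solution for large $t$, by contraction among continuous functions below $\gamma-at$. That upper bound prevents blow-up when $W''''=-e^W$ is solved backwards.

The solution is strictly concave, and $W'\to+\infty$ as $t\to-\infty$, so it has one maximum. The maps $W\mapsto W(ct+t_0)+4\log c$ act transitively on the pairs $(a,\gamma)$. Hence exactly one solution has $W(0)=W'(0)=0$. Differentiating (5) at zero gives the formula for $a$, and $W'''(0)=b$.

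For $t\ge0$, we have $W_p\le0$ and $W_p''''=p^{-1}-e^{W_p}$, with $W_p''$ and $W_p'''$ uniformly bounded. Any subsequential limit $W_*\le0$ solves $W_*''''=-e^{W_*}$ and has bounded second derivative.

Being strictly concave and bounded on $[0,\infty)$, the function $W_*''$ increases to a limit. This limit is nonpositive because $W_*\le0$. So $W_*$ decreases at least linearly, and $W_*'''=\int_t^\infty e^{W_*}$ decays exponentially. The limit of (9) is

$$W_*'W_*'''-\tfrac12W_*''^2+e^{W_*}=0,$$

which forces $W_*''\to0$. Integrating shows that $W_*$ solves (5), so $W_*=W$.

For $k\ge1$, continuous dependence on initial data gives convergence for negative $t$ as well. Indeed $W''<0$, so the preceding minimum moves to $-\infty$ in the variable $t$.

Finally, apply (10) with the reference points $t=\pm1$, where $\xi_0\asymp1$ and $\sigma\asymp p^{1/4}$. This gives the linear bound. □

Dominated convergence now yields, for $j\ge0$,

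$$\int_{y_k}^{y_k^*}(y-y_k)^je^G\sim p^{(3-j)/4}\int_0^\infty t^je^W,\qquad G'''(y_k+)\sim bp^{3/4}.\tag{12}$$

For $k\ge1$ it also yields $\int_{y_{k-1}^*}^{y_k}e^G\sim(m-b)p^{3/4}$. Taking $k=0$ in (12) gives $p_0\sim(M/2b)^{4/3}$.

**Lemma A.3.** *Relations (6) and (7) hold along every sequence of pairs $(M,k)$ with $p=p_k\to\infty$.*

*Proof.* It suffices to argue along subsequences. Translate so that $y_k=0$, and write $y^*=y_k^*$, $D=-G(y^*)$ and $\delta=(1+D)^{1/4}$.

*Step 1: the depth of the moat.* Let $Q$ be the quartic with $Q''''=1$ that agrees with $G$ to third order at $y^*$. For $y\ge0$,

$$G(y)=Q(y)-\int_{y^*}^y\frac{(y-s)^3}6e^{G(s)}ds\le Q(y).\tag{13}$$

Evaluate (13) and its derivative at zero, and use (12):

$$Q(0)=\log p+O(1),\qquad Q'(0)\sim-ap^{1/4}.\tag{14}$$

On $[y^*,\infty)$ we have $G''^2\le4F(-D)\le4D$. Since $G''''\le1$, expanding $G''(y^*+\delta)$ about $y^*$ gives $G'''(y^*)\ge-C\delta$. Since $\Pi'(y^*)=G''(y^*)G'''(y^*)\le0$, we also have $G'''(y^*)\le0$.

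Thus $\tilde Q(t)=\delta^{-4}Q(y^*+\delta t)$ has bounded coefficients, the leading one being $1/24$. The first relation in (14) gives $y^*\le C\{\delta+(\log p)^{1/4}\}$. The second then gives $\delta^3\ge cp^{1/4}$. In particular, $\log p=o(\delta^4)$.

*Step 2: the shape of the moat.* Pass to a limit $\tilde Q\to Q_*$. It satisfies $Q_*(0)=-1$, $Q_*'(0)=0$ and $Q_*''(0)=\sqrt2$. Let $(t_-,t_+)$ be the component of $\{Q_*<0\}$ containing zero.

By (13), the function $\Phi(t)=\delta^{-4}G(y^*+\delta t)$ converges to $Q_*$ in $C^3$ on compact subintervals of $(t_-,t_+)$. These correspond to $y>0$, because $Q(0)>0$.

For $t\ge0$, we have $|\Phi''|\le2$ and $\Phi\le o(1)$. A subsequential limit of $\Phi$ on $[0,\infty)$ is therefore $C^1$, nonpositive, and equal to $Q_*$ on $[0,t_+]$. This forces $Q_*'(t_+)=0$.

The expression $Q_*'Q_*'''-Q_*''^2/2-Q_*$ is constant and vanishes at zero. Hence $Q_*''(t_+)=0$ too, and

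$$Q_*(t)=-\tfrac1{24}(t-t_-)(t_+-t)^3.$$

By (14), $-y^*/\delta\to t_-$, the only negative root. With $\ell=\delta(t_+-t_-)$, the second relation in (14) becomes $\ell^3\sim24ap^{1/4}$.

*Step 3: the next peak.* The convergence in Step 2 shows that $\ell_k\ge(1-o(1))\ell$. For the reverse inequality, apply (10) to the ascent with reference point $t_+/2$, where $\xi_0\asymp\delta^4$ and $\sigma\asymp\delta^3$. It shows that the point $t_+-\theta$ lies within $C\delta(\theta+o(1))$ of the next maximum, for every small $\theta>0$.

Hence $\ell_k\sim\ell$. Monotonicity on the descent and on the ascent upgrades the convergence to (7).

Differentiating (13) three times gives

$$G'''(\ell_k)+\int_{y^*}^{\ell_k}e^G=Q'''(\ell_k)\sim\ell/4.$$

If $p_{k+1}$ were bounded, the left side would be $o(\ell)$, by (11) and (7). So $p_{k+1}\to\infty$. By Lemma A.2, both the left side and the mass between the two minima adjacent to $y_{k+1}$ are asymptotic to $mp_{k+1}^{3/4}$. This proves (6). □

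Induction gives (6) and (7) for each fixed $k$. Lemma A.3 also shows that, for a large absolute constant $T_0$, the inequality $p_k\ge T_0$ implies

$$\left|\log p_{k+1}-\tfrac19\log p_k\right|\le C,\qquad\ell_k\le Cp_k^{1/12}.$$

Iterating the first inequality gives the count of peaks and completes the proof of Theorem 3.1. □

We record some consequences for large $M$. Summing the $\ell_k$ shows that the first maximum with $p_k<T_0$ occurs before $CM^{1/9}$. Beyond it, $F(G)\le F(\log T_0)$. Since the first minimum is the deepest,

$$\|G_M\|_\infty\le CM^{4/9},\qquad|G_M(y)|\le C\ \text{ for }|y|\ge CM^{1/9}.\tag{15}$$

Finally, combine (8) with $G^2\le(1+|G|)G(e^G-1)$ and $\|G'\|_2^2\le\|G\|_2\|G''\|_2$. This gives

$$\|G_M''\|_2^2\le CM\log M,\qquad\|G_M'\|_2^2\le CM^{2/9}M\log M.\tag{16}$$

## B A bound that holds for every cluster

From now on Assumptions 1 and 2 hold, $n$ is large, and $\tau=\log(1/\lambda)$. For a half-open dyadic square $S$ of side $l$, put

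$$|\phi|_S^2=l^2\int_S|D^2\phi|^2+l^{-2}\int_S\phi^2.$$

Then $\sup_S|\phi|\le C|\phi|_S$.

**Lemma B.1.** *With probability tending to one, $\|P_n-P\|_{H^2(\Omega)^*}\le C\tau n^{-1/2}$ and, for every dyadic square $S\subset U$ of side at least $\lambda^{1/3}$ and every $\phi\in H^2(S)$,*

$$\left|\int_S\phi\,d(P_n-P)\right|\le C\tau\sqrt{P(S)/n}\ |\phi|_S.\tag{17}$$

*On this event, $P_n(S)\ge P(S)/2$ for these squares.*

*Proof.* We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). If $\xi_i$ are i.i.d. with $\|\xi_i\|\le B$ and $\mathbb E\|\xi_i\|^2\le s^2$, then with probability at least $1-2e^{-t}$,

$$\Big\|n^{-1}\sum_i\xi_i-\mathbb E\xi_1\Big\|\le C\big(s\sqrt{t/n}+Bt/n\big).$$

Apply this to the evaluation functionals at the observations, with $t=\tau^2$. For a square $S$, we have $B\le C$, $s^2\le CP(S)$ and $nP(S)\ge c\lambda^{-1/3}$, so the first term dominates. There are $O(\lambda^{-2/3})$ squares, and a union bound applies. The last claim is (17) with $\phi=1$. □

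All remaining arguments are deterministic on this event.

**Lemma B.2.** *We have $\|\hat g\|_{H^2}\le C(\tau/\lambda)^{1/2}$. For every $\varepsilon>0$ and every fixed compact $K\subset U$, we have $\sup_K|\hat g|\le\lambda^{-1/5-\varepsilon}$.*

*Proof. Step 1: crude bounds.* Comparison with the uniform density gives

$$\lambda\|\Delta\hat g\|_2^2-P_n\hat g\le C.$$

By (1), $\hat g$ is $\tfrac12$-Hölder with constant $C\|\Delta\hat g\|_2$. Since $\int\hat f=1$, it follows that $-C\le\max\hat g\le C\log(2+\|\Delta\hat g\|_2)$. Hence $\|\Delta\hat g\|_2^2\le C\tau/\lambda$ and $\max\hat g\le C\tau$, which proves the first claim.

Put $u=1+\max\hat g-\hat g\ge1$. Then $P_nu\le C\tau$ and $\|u\|_\infty+\|u\|_{H^2}\le C(\tau/\lambda)^{1/2}$. Lemma B.1 and $n\lambda\ge1$ give $Pu\le C\tau^2$. Since $P\ge q\,dx$ on $U$,

$$\int_Uu^3\le C\tau^3/\lambda.\tag{18}$$

Also $\int u^2\hat f\le C\tau^2$, because $t^2e^t$ is bounded for $t\le0$.

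*Step 2: the entropy estimate.* Fix $0<\beta<1$ and put $\psi(u)=u^\beta$. For smooth $u$, direct differentiation gives

$$\psi(\Delta u)^2+\psi'|\nabla u|^2\Delta u=\tfrac13\psi(\Delta u)^2+\tfrac23\psi|D^2u|^2-\tfrac13\psi''|\nabla u|^4+\tfrac23\operatorname{div}Y,$$

where

$$Y=\psi(\Delta u\,\nabla u-D^2u\,\nabla u)+\tfrac12\psi'|\nabla u|^2\nabla u.$$

The left side equals $\Delta u\,\Delta(u^{1+\beta})/(1+\beta)$, and $\psi''<0$.

Take a cutoff $\eta\in C_c^\infty(U)$ equal to one on a disc $U'\supset K$, and set

$$I=\int\eta^4\big(u^\beta|D^2u|^2+u^{\beta-2}|\nabla u|^4\big),\qquad N=\int_Uu^{2+\beta}.$$

Use the identity in $\int\Delta u\,\Delta(\eta^4u^{1+\beta})$. The terms containing derivatives of $\eta$ are bounded by

$$C\int\big(\eta^3u^\beta|\nabla u||D^2u|+\eta^3u^{\beta-1}|\nabla u|^3+\eta^2u^{1+\beta}|D^2u|\big)\le C\big(I^{3/4}N^{1/4}+I^{1/2}N^{1/2}\big).$$

Therefore

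$$I\le C\int\Delta u\,\Delta(\eta^4u^{1+\beta})+CN.$$

This extends to $u\in H^2$ by mollification, since $H^2\subset W^{1,4}\cap L^\infty$.

Apply (2) with $\phi=\eta^4u^{1+\beta}\ge0$. The data enter with a favourable sign:

$$2\lambda\int\Delta u\,\Delta\phi=\int\hat f\phi-P_n\phi\le C\tau^2.$$

With (18), this gives $I+N\le C\tau^3/\lambda$. Thus $w=u^{1+\beta/2}$ has $H^2(U')$ norm, and hence $\beta$-Hölder constant on $U'$, at most $C\tau^2\lambda^{-1/2}$.

*Step 3: deep holes are impossible.* Choose $\beta$ so that $(2-\beta)/(4+\beta)<1/5+\varepsilon$. Suppose that $D=u(x)\ge\lambda^{-1/5-\varepsilon}$ at some $x\in K$.

Set $r=(C_1\lambda D)^{1/4}$, with $C_1$ a large constant. Then $\lambda^{1/5}\le r\to0$. On $B(x,r)$, the oscillation of $w$ divided by $w(x)$ is at most

$$C(C_1)\,\tau^2\lambda^{-(2-\beta)/4}D^{-(4+\beta)/4}\to0.$$

So $D/2\le u\le2D$ on this disc.

Take a smooth bump $0\le\phi\le1$ at scale $r$, supported in the disc and equal to one on $B(x,r/2)$. By Lemma B.1 and (2),

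$$cr^2\le P_n\phi=\int\hat f\phi-2\lambda\int u\,\Delta^2\phi\le Ce^{C\tau-D/2}+C\lambda Dr^{-2}=o(r^2)+Cr^2/C_1.$$

This is false for large $C_1$. Since $|\hat g|\le u+C\tau$ and $\varepsilon$ is arbitrary, the lemma follows. □

## C Proofs of Theorem 3.2 and Corollary 3.3

Fix $x_0\in K$ and $1\le R\le\lambda^{-1/8}$, and define $h$ and $M$ by (3) at $x_0$. Suppose that $P=q\,dx+\rho\,ds$ on $B(x_0,hR)$, the second term being carried by a curve through $x_0$. We allow two cases:

- the curve and $\rho$ are those of Assumption 3;
- the curve is a straight line, and $\rho$ is constant along it, with either $M=0$ or $M\to\infty$.

Use the variable $z=(x-x_0)/h$, write $B_R=\{|z|<R\}$, and put

$$\tilde g(z)=\hat g(x_0+hz)-\log q(x_0).$$

Let $(s,y)$ be arc length and signed distance for the rescaled curve, both zero at the origin. The area element is $J\,ds\,dy$, where $J=1-\kappa(s)y$.

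Let $r(s)$ and $\tilde q(z)$ be $\rho$ and $q$ divided by their values at $x_0$, with $r=1$ for a line. On $B_R$,

$$|\kappa|\le Ch,\qquad|r-1|+|\tilde q-1|\le ChR,\qquad|\Delta\log r|\le Ch^2.\tag{19}$$

Our approximation is $g^*=G_M(y)+\log r(s)$, with $G_0=0$.

**Lemma C.1.** *Fix $\varepsilon>0$. If $1+M^{1/9}+\sup_{B_R}|\tilde g|^{1/4}\le\lambda^\varepsilon R$, then, uniformly in $x_0$,*

$$\sup_{B_{R/8}}|\tilde g-g^*|\le C\tau h\,(R^{5/2}M^{1/2}+R^5).$$

*Proof.* Put

$$\Lambda=\lambda^{\varepsilon/2}R,\qquad\|\phi\|_\Lambda^2=\int\big(|D^2\phi|^2+\Lambda^{-4}\phi^2\big).$$

All test functions below belong to $H_0^2(B_{R/2})$. Let $\tilde P_n$ and $\tilde P$ be the images of $P_n$ and $P$ in the variable $z$, divided by $q(x_0)h^2$. Then $\tilde P=\tilde q\,dz+Mr\,ds$, and (2) becomes

$$\int\Delta\tilde g\,\Delta\phi+\int e^{\tilde g}\phi=\tilde P_n\phi.$$

*Step 1: the residual.* Put

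$$\mathcal A(\phi)=\int\Delta g^*\Delta\phi+\int e^{g^*}\phi-\tilde P\phi.$$

For each $s$, test (4) with $r(s)J\phi$, and integrate in $s$. Use also

$$J\Delta\phi=(J\phi_y)_y+(J^{-1}\phi_s)_s,$$

whose last term integrates to zero against $G_M''(y)$. One further integration by parts in $y$ gives

$$\begin{aligned}\mathcal A(\phi)={}&\int\Big(\Delta\log r-\frac\kappa JG_M'\Big)\Delta\phi\,dz+\int(r-\tilde q)\phi\,dz\\&+\iint\big\{(1-r)JG_M''-(2r-1)\kappa G_M'\big\}\phi_{yy}\,ds\,dy.\end{aligned}$$

Normal lines are straight, so $|\phi_{yy}|\le|D^2\phi|$. By (19), (16) and $M^{1/9}\le\Lambda\le R$,

$$\begin{aligned}|\mathcal A(\phi)|&\le Ch\big(hR+R^2\Lambda^2+R^{1/2}\|G_M'\|_2+R^{3/2}\|G_M''\|_2\big)\|\phi\|_\Lambda\\&\le CA\|\phi\|_\Lambda,\end{aligned}$$

where $A=\tau h(R^{3/2}M^{1/2}+R^4)$.

For the sampling error, cover the support of $\phi$ by disjoint dyadic squares whose side in the variable $x$ lies between $h\Lambda$ and $2h\Lambda$. Their total $P$-mass is at most $Ch^2(R^2+MR)$, and $\sum_S|\phi|_S^2\le C\Lambda^2\|\phi\|_\Lambda^2$. By (17), Cauchy–Schwarz and $n^{-1/2}\le Ch^2$,

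$$|(\tilde P_n-\tilde P)\phi|\le C\tau h\Lambda\big(R+\sqrt{MR}\big)\|\phi\|_\Lambda\le CA\|\phi\|_\Lambda.$$

Consequently, $v=\tilde g-g^*$ satisfies

$$\left|\int\Delta v\,\Delta\phi+\int\Theta v\phi\right|\le CA\|\phi\|_\Lambda,\tag{20}$$

where

$$\Theta=e^{g^*}\frac{e^v-1}v\ge\frac{e^{g^*}}{1+|v|}.$$

*Step 2: coercivity.* By (15) and the hypothesis, $|v|\le\Lambda^4$ on $B_R$, and $e^{g^*}\ge c$ where $|y|\ge\Lambda$. So $\Theta\ge c\Lambda^{-4}$ there. On each normal line,

$$\int_{-\Lambda}^\Lambda\phi^2\,dy\le C\int_\Lambda^{2\Lambda}\phi^2\,dy+C\Lambda^4\int_{-\Lambda}^{2\Lambda}\phi_{yy}^2\,dy.$$

Since $\int|D^2\phi|^2=\int(\Delta\phi)^2$ for test functions, we obtain

$$\|\phi\|_\Lambda^2\le C\int\big\{(\Delta\phi)^2+\Theta\phi^2\big\}.\tag{21}$$

*Step 3: localization.* Fix $z_0\in B_{R/8}$. Let $\eta$ be a cutoff at scale $R$, equal to one on $B_{R/4}$ and supported in $B_{R/2}$. For a small constant $\theta>0$, put

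$$\omega=\exp\big\{-\theta(1+|z-z_0|^2/\Lambda^2)^{1/2}\big\},\qquad\phi=\omega\eta v.$$

We have $|D^j\omega^{\pm1}|\le C\theta\Lambda^{-j}\omega^{\pm1}$ for $j=1,2$, and $\Lambda^{-1}\|\nabla\phi\|_2\le C\|\phi\|_\Lambda$. Hence

$$\int\Delta(\eta v)\,\Delta(\omega\phi)\ge\int(\Delta\phi)^2-C\theta\|\phi\|_\Lambda^2.$$

Use the test function $\eta\omega\phi$ in (20), and move the factor $\eta$ onto $v$. The extra terms are supported outside $B_{R/4}$, where $\omega\le\exp(-\theta\lambda^{-\varepsilon/2}/8)$. By Lemma B.2, (15) and (16), $\|v\|_{H^2(B_R)}$ is at most a power of $1/\lambda$. The extra terms are therefore $O(\lambda^2)$.

For small $\theta$, (21) now gives

$$\|\phi\|_\Lambda^2\le CA\|\phi\|_\Lambda+C\lambda^2,$$

so $\|\phi\|_\Lambda\le CA$. Sobolev's inequality at scale $\Lambda$ yields $|v(z_0)|\le C\Lambda\|\phi\|_\Lambda\le CRA$. □

*Proof of Theorem 3.2.* Here $h\asymp\lambda^{1/4}$ and $M\asymp\lambda^{-1/4}$. Lemma B.2, on a slightly larger compact set, allows us to apply Lemma C.1 with $R=\lambda^{-1/19}$. The resulting error is $O(\tau\lambda^{-1/76})$. By (15), therefore, $|\tilde g|\le C\lambda^{-1/9}$ on $B_{R/8}$.

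We may now apply Lemma C.1 again, with $R=8\lambda^{-1/32}$. The error becomes $O(\tau\lambda^{3/64})=o(\lambda^{1/25})$. On the normal through $x_0$ we have $g^*=G_M(y)$. □

*Proof of Corollary 3.3.* Theorem 3.1 gives $h\ell_0\sim d(x)$. It also gives $y_k\sim\ell_0\asymp\lambda^{-1/36}$ for each fixed $k\ge1$, so Theorem 3.2 covers these peaks.

Part (i) follows from (7), since $G_M=o(\ell_0^4)$ beyond $y_1$.

For (ii), maximize $\hat f$ over the part of the normal with $y_{k-1}^*\le y\le y_k^*$. At the end points $G_M$ is negative, while $p_k\to\infty$. So the maximum is interior and is asymptotic to $q(x)p_k$. The mass is given by (6).

For (iii), note that the peaks with $p_k>2T$ lie before $CM^{1/9}$. They are separated by minima at which $F(G_M)>F(\log2T)$, hence $G_M<-1$. Conversely, separated points as in (iii) lie in different components of $\{G_M>\log(T/2)\}$, and each component contains a peak. The required number thus lies between the counts of Theorem 3.1 at levels $2T$ and $T/2$. □

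*Proof of the Remark.* In the variable $z$, the displacements are at most $Ch$. Because they are centred, Taylor's formula shows that they change $\tilde P\phi$ by at most $CMh^{3/2}R^{1/2}\|\phi\|_\Lambda$. As $M\asymp h^{-1}$, this is at most $CA\|\phi\|_\Lambda$. The rest of the proof is unchanged. □

## D Proof of Theorem 3.4

*Part (i).* The first bound is Lemma B.2. For the second, fix a small $\varepsilon$ and a point $x_0\in K$ at distance at least $\lambda^{1/5-\varepsilon}$ from the support of $\mu$.

Apply Lemma C.1 with $M=0$ and $R=\lambda^{1/5-\varepsilon}/h\asymp\lambda^{-1/20-\varepsilon}$. Its hypothesis holds by Lemma B.2. We obtain $|\tilde g|\le C\tau\lambda^{-5\varepsilon}$ on $B_{R/8}$.

This permits a second application, with $R=\lambda^{-2\varepsilon}$, which gives

$$|\hat g(x_0)-\log q(x_0)|\le C\tau\lambda^{1/4-10\varepsilon}.$$

Replacing $\varepsilon$ by $\varepsilon/11$ proves the claim.

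*Part (ii).* Let $x_0$ be the centre of the segment, and take $R=\lambda^{1/5-\varepsilon}/(2h)$. Then

$$M\asymp\lambda^{-9/20+\varepsilon},\qquad R\asymp\lambda^{-1/20-\varepsilon}.$$

By Lemma B.2, Lemma C.1 applies. It gives, on $B_{R/8}$,

$$|\tilde g-G_M(y)|\le C\tau\big(\lambda^{-1/10-2\varepsilon}+\lambda^{-5\varepsilon}\big).$$

For $\varepsilon\le1/40$, this is $o(M^{4/9})$.

By Theorem 3.1, $G_M(\ell_0/4)\le-cM^{4/9}$ and $\ell_0\asymp M^{1/9}=o(R)$. Let $x_n$ be the point on the normal through $x_0$ at distance $h\ell_0/4\asymp\lambda^{1/5+\varepsilon/9}$. Then

$$\hat g(x_n)\le-cM^{4/9}\le-c'\lambda^{-1/5+4\varepsilon/9}.\qquad\square$$
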